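\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\init}{\texttt{Init}}
\newcommand{\calib}{\texttt{Calib}}
\newcommand{\cut}[1]{\|#1\|_{\infty\to1}}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{Optimal clustering of multilayer graphs with missing nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
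\maketitle

\begin{abstract}
The layers of a multilayer graph often record different subsets of a population. Braun, Tyagi and Biernacki modelled this by deleting nodes at random from each layer of a Multi-Layer Stochastic Block Model, and proved misclustering bounds that decay polynomially in the signal strength. We determine the optimal rate in this model, for a fixed number of communities and edge probabilities of comparable size within each layer. The rate is $e^{-(1+o(1))I}$, where $e^{-I}$ is the Chernoff bound for classifying one node, averaged over the set of layers in which that node appears. The layers may have different densities and sampling rates, and may be disassortative, rank deficient or too sparse to be clustered separately. We prove a lower bound for all estimators and match it without knowledge of the parameters. This locates the threshold for exact recovery at $I=\log n$. Under additional signal conditions the optimal rate is attained in polynomial time.
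\end{abstract}

\section{Introduction}

Many networks are measured several times, through different kinds of interaction or at different dates. Each measurement gives one layer of a multilayer graph. Clustering aims to find groups of nodes that connect in the same way, and combining the layers can reveal groups that no single layer shows.

The layers rarely cover the same individuals. \citet{btb} proposed a model for this situation: each of $L$ layers is a stochastic block model on $n$ nodes with the same $K$ communities, and each node is observed in each layer with probability $\rho$. They bounded the misclustering rates of two methods. They left open the fundamental limit of the problem, and suggested that a local refinement step might improve their rates.

We determine this limit and show that a suitable refinement attains it. Missing nodes do more than reduce the number of edges. However informative a layer is, it says nothing about the nodes it misses, so its contribution to the error exponent cannot exceed $-\log(1-\rho)$. The damage caused by a badly estimated layer has no such ceiling. An optimal method has to account for this asymmetry.

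\subsection{Related work}

\paragraph{Multilayer graphs with missing nodes.}
Let $p_l$ be the largest entry and $\lambda_l$ the smallest singular value of the connectivity matrix of layer $l$. For a fixed number of communities of comparable sizes, and $\rho np_l\gtrsim\log n$, Theorem 1 of \citet{btb} bounds the misclustering rate of a $k$-means problem with missing entries by a multiple of
\begin{equation}\label{eq:old}
e^{-c\rho L}+\frac{1}{\rho Ln}\sum_l\frac{p_l}{\lambda_l^2}.
\end{equation}
The second term does not improve as layers are added. Their Theorem 2 concerns spectral clustering of the zero-filled sum of the layers. For $\rho\le1/2$ its bound vanishes only if $\rho^4L\gg\log n$. We know of no sharper bound for this model, and of no lower bound. Overlapping submatrices of a low-rank matrix are studied by \citet{cmmi} and \citet{gsmmi}, whose guarantees concern the alignment of embeddings and the estimation of entries.

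\paragraph{Optimal rates without missing nodes.}
For one graph, the exact recovery threshold is given by the Chernoff--Hellinger divergence \citep{as}. The optimal error exponent \citep{zz,yp} is attained by refining a rough partition node by node \citep{gmzz}, a scheme that we also follow. Similar results hold for complete multilayer and weighted graphs \citep{pc,xjl} and for independently censored edges \citep{dgms}. The closest work is that of \citet{clm}. They treat two symmetric assortative communities whose labels flip in each layer with a vanishing probability. All nodes are observed there, but the contribution of a layer to their exponent also saturates.

\paragraph{Computation.}
Sums of squared adjacency matrices can combine assortative and disassortative layers \citep{ll,bc}. Already for $\rho=1$, \citet{lzz} give evidence that efficient algorithms then need more signal than is statistically necessary. We therefore treat the statistical limit and its efficient attainment separately.

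\subsection{Contributions}
\begin{itemize}
\item Section \ref{sec:rate} gives the optimal misclustering exponent (Theorem \ref{thm:main}) and the thresholds for weak consistency and exact recovery. Each layer may have its own sampling rate.
\item Section \ref{sec:refine} describes a refinement method that brings any consistent initialization to the optimal exponent (Theorem \ref{thm:refine}).
\item Section \ref{sec:init} provides an exhaustive initialization and three polynomial-time ones (Proposition \ref{prop:exh} and Theorem \ref{thm:init}). In our setting they allow us to remove the second term of \eqref{eq:old} and to replace $\rho^4L\gg\log n$ by $\rho L\gg1$, both in polynomial time. Appendix \ref{app:compare} gives the precise comparison.
\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $M_{i*}$ for the $i$th row of $M$, $\|M\|_F$ for the Frobenius norm, and $\cut{M}=\max x^TMy$, the maximum being over vectors with entries in $[-1,1]$. Limits are taken as $n\to\infty$, and w.h.p.\ means with probability $1-o(1)$. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

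\section{Problem setup}\label{sec:setup}

\subsection{Multilayer Stochastic Block Model (MLSBM)}
Fix $K\ge2$, $\kappa\ge2$ and a probability vector $\alpha$ with $\alpha_k\ge1/\kappa$ for all $k\in[K]$. All other parameters may depend on $n$. The labels $z\in[K]^n$ define communities $\calC_k=\{i:z_i=k\}$. Unless stated otherwise, $z$ is deterministic and $|\calC_k|/n\to\alpha_k$.

Layer $l\in[L]$ has a symmetric connectivity matrix $\Pi^{(l)}=(\pi^{(l)}_{ab})$. Its edge indicators $A^{(l)}_{ij}=A^{(l)}_{ji}$ are Bernoulli with mean $\pi^{(l)}_{z_iz_j}$, independently over $i<j$ and $l$. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] For every $l$, the largest entry $p_l$ of $\Pi^{(l)}$ lies in $(0,1-1/\kappa]$ and the smallest entry is at least $p_l/\kappa$.
\end{itemize}
No relation between different layers is imposed. The misclustering rate of $\hat z$ is
\[
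r(\hat z,z)=\frac1n\min_\sigma|\{i:\sigma(\hat z_i)\ne z_i\}|,
\]
where $\sigma$ ranges over the permutations of $[K]$. Weak consistency means $r\to0$ in probability, and exact recovery means $r=0$ w.h.p.

\subsection{Missing nodes}
Let $w_i^{(l)}$ be Bernoulli with mean $\rho_l\in(0,1]$, independently of each other and of the edges. We observe the sets $J_l=\{i:w^{(l)}_i=1\}$ and, for each $l$, the subgraph of layer $l$ induced on $J_l$. The model of \citet{btb} has $\rho_l=\rho$ for all $l$.

The \emph{pattern} of node $i$ is $S_i=\{l:i\in J_l\}$, and $S$ denotes a random set with the same law. We put $N_l=\rho_ln$. The \emph{mass} of a set $\calB$ of layers is $\rho(\calB)=\sum_{l\in\calB}\rho_l$. A layer is \emph{light} if $\rho_l<1/4$, and \emph{heavy} otherwise.

\section{The optimal misclustering rate}\label{sec:rate}

For $t\in[0,1]$ and communities $a\ne b$, let
\[
h_t(x,y)=-\log\big(x^{1-t}y^t+(1-x)^{1-t}(1-y)^t\big),\qquad
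D^{(l)}_{ab}(t)=N_l\sum_k\alpha_kh_t(\pi^{(l)}_{ak},\pi^{(l)}_{bk}).
\]
The Chernoff information for testing $a$ against $b$ at a node with pattern $S$ is
\[
\Ch_{ab}(S)=\max_{t\in[0,1]}\sum_{l\in S}D^{(l)}_{ab}(t).
\]
Our exponent is
\begin{equation}\label{eq:I}
I=\min_{a\ne b}I_{ab},\qquad I_{ab}=-\log\E\,e^{-\Ch_{ab}(S)}.
\end{equation}
We work in the following regime.
\begin{itemize}
\item[(A2)] $I\to\infty$, $L=o(nI)$ and $\log L=o(n)$.
\end{itemize}
If $L=O(n)$, as in Theorem 1 of \citet{btb}, this says only that $I\to\infty$.

\begin{theorem}\label{thm:main}
Fix $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] There is an estimator, depending only on the data and on $K,\kappa,\eps$, such that under (A2), w.h.p.,
\[ r(\hat z,z)\le e^{-(1-\eps)I}. \]
\item[(ii)] Let the labels be i.i.d.\ with law $\alpha$. If (A2) holds and $(1+\eps)I\le\log n$, then every estimator, even one that knows all the parameters, satisfies w.h.p.
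\[ r(\hat z,z)>e^{-(1+\eps)I}. \]
\item[(iii)] If the labels are i.i.d.\ with law $\alpha$ and $\liminf I<\infty$, no estimator is weakly consistent.
\end{enumerate}
\end{theorem}

Proofs are in the supplementary material. The community proportions of i.i.d.\ labels are within $n^{-1/3}$ of $\alpha$ w.h.p. So (i) holds for such labels too, and (ii) is also a minimax lower bound over deterministic labels. Since $r<1/n$ forces $r=0$, we obtain the following.

\begin{corollary}
Let $L=O(n)$ and let the labels be i.i.d.\ with law $\alpha$. Weak consistency is possible if and only if $I\to\infty$. Exact recovery is possible if $\liminf I/\log n>1$, and impossible if $\limsup I/\log n<1$.
\end{corollary}

\begin{remark}
Suppose that $\alpha_k=1/K$ and that $\Pi^{(l)}$ has diagonal entries $x_l$ and off-diagonal entries $y_l$, in either order. Then $t=1/2$ is optimal for every pattern, and
\[
e^{-I}=\prod_{l=1}^L\big(1-\rho_l+\rho_le^{-d_l}\big),\qquad d_l=\frac{2\rho_ln}{K}h_{1/2}(x_l,y_l).
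\]
For sparse layers $d_l\sim\rho_ln(\sqrt{x_l}-\sqrt{y_l})^2/K$. A weak layer contributes about $\rho_ld_l$ to $I$ and a very strong one about $-\log(1-\rho_l)$. With $\rho_l=1$ we recover the exponent of \citet{pc}.
\end{remark}

\begin{remark}
In general $t$ must depend on the pattern. The usual Chernoff information of a node's whole observation uses a single $t$, and can give the wrong exponent. Take $K=L=2$, $\alpha=(1/2,1/2)$, $\rho_1=1$, $\rho_2=1-n^{-\gamma}$ and
\[
\Pi^{(1)}=\frac{\log n}{n}\begin{pmatrix}4&2\\2&1\end{pmatrix},\qquad
\Pi^{(2)}=\frac{\log n}{n}\begin{pmatrix}1&2\\2&4\end{pmatrix}.
\]
After division by $\log n$, the two divergences tend to $f(t)=\frac32(2-t-2^{1-t})$ and $f(1-t)$. Choose $\gamma=2f(1/2)-\max f$, which lies in $(0,f(1/2))$. Then $I/\log n\to2f(1/2)$. A single $t$ gives $\max_t[f(t)+\min(\gamma,f(1-t))]$, which is smaller by strict concavity of $f$.
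\end{remark}

\section{Refinement methods}\label{sec:refine}

\subsection{A clipped likelihood ratio test}
Algorithm \ref{alg:refine} calls a clustering method \init\ and a parameter estimator \calib. We say that \init\ is \emph{consistent} if it is weakly consistent when run on the data induced on $V$, for every deterministic $V\subset[n]$ such that $|V\cap\calC_k|/n\to\theta\alpha_k$ for all $k$ and some $\theta>0$.

Even a consistent partition can be wrong on most nodes of a small layer, and such a layer may then produce a very large score of the wrong sign. We therefore clip the scores of small layers, as in the robust test of \citet{huber}. The proof shows that the loss from clipping is small compared with the loss from the layer being missing.

\begin{algorithm}[!ht]
\caption{Refinement with clipped layer scores}\label{alg:refine}
\textbf{Input:} The data, $K$, $\kappa$, a number of folds $B\ge3$ and a level $T\ge1$.
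\begin{algorithmic}[1]
\State Split the nodes uniformly at random into $B$ folds whose sizes differ by at most one.
\State Run \init\ on all nodes, and separately on each fold. Permute the labels of each fold to agree best with the run on all nodes. Let $\tilde\calC_1,\dots,\tilde\calC_K$ be the classes formed by the fold labels.
\For{each fold $F$}
\State Let $F'$ be the next fold in cyclic order, and $R$ the union of the other $B-2$ folds. Put
\[
R_{lk}=R\cap J_l\cap\tilde\calC_k,\qquad m_{lk}=|R_{lk}|,\qquad X^{(l)}_{ik}=\sum_{j\in R_{lk}}A^{(l)}_{ij}\quad(i\in J_l\setminus R).
\]
\State Apply \calib\ to the counts of the nodes of $F'$, to get matrices $\hat q^{(l)}\in[0,1]^{K\times K}$.
\State For $i\in F\cap J_l$ and $a\ne b$, compute
\[
Y^{(l)}_{i,ab}=\sum_k\Big[X^{(l)}_{ik}\log\frac{\hat q^{(l)}_{ak}}{\hat q^{(l)}_{bk}}+(m_{lk}-X^{(l)}_{ik})\log\frac{1-\hat q^{(l)}_{ak}}{1-\hat q^{(l)}_{bk}}\Big].
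\]
\State If $\hat q^{(l)}$ is undefined or violates (A1) with $2\kappa$ in place of $\kappa$, set $Y^{(l)}_{i,ab}=0$ instead.
\State Let $\bar Y^{(l)}_{i,ab}$ be $Y^{(l)}_{i,ab}$ clipped to $[-T,T]$ if $|R\cap J_l|\le|R|/2$, and $Y^{(l)}_{i,ab}$ otherwise.
\State For $i\in F$, set $\hat z_i=a$ if $\sum_{l\in S_i}\bar Y^{(l)}_{i,ab}>0$ for all $b\ne a$. If there is no such $a$, set $\hat z_i=1$.
\EndFor
\end{algorithmic}
\textbf{Output:} The labels $\hat z$.
\end{algorithm}

\subsection{Estimating the connectivity parameters}
The target of \calib\ is the mean connectivity to the \emph{estimated} classes,
\begin{equation}\label{eq:q}
q^{(l)}_{ak}=\frac1{m_{lk}}\sum_{j\in R_{lk}}\pi^{(l)}_{az_j}\qquad(q^{(l)}_{ak}=0\text{ if }m_{lk}=0).
\end{equation}
Plain averages are biased by the mislabelled nodes of $F'$, and in a dense layer this bias can far exceed the fluctuations of a count. We give two remedies.

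\paragraph{Exhaustive calibration.} For each $a$, find a set $G\subset F'\cap\tilde\calC_a$ with $|G|\ge0.9|F'\cap\tilde\calC_a|$, and numbers $\hat q^{(l)}_{ak}\in[0,1]$, such that for all $U\subset G$ and all $k$,
\begin{equation}\label{eq:calib}
\sum_l\Big(\Big(\sum_{i\in U\cap J_l}X^{(l)}_{ik}\Big)^{1/2}-\big(|U\cap J_l|\,m_{lk}\,\hat q^{(l)}_{ak}\big)^{1/2}\Big)^2\le4(n+L).
\end{equation}
The output is undefined if there is no solution. This adapts the resilience criterion of \citet{scv}.

\paragraph{Fast calibration.} Let $\bar q^{(l)}_{ak}$ be the mean and $\check q^{(l)}_{ak}$ a median of $X^{(l)}_{ik}/m_{lk}$ over $i\in F'\cap J_l\cap\tilde\calC_a$. Put
\[
\hat s_l=|R\cap J_l|\max_{a,b,k}\Big(\sqrt{\bar q^{(l)}_{ak}}-\sqrt{\bar q^{(l)}_{bk}}\Big)^2 .
\]
Return $\bar q^{(l)}$ if $\hat s_l\le T$, and $\check q^{(l)}$ otherwise. With this choice Algorithm \ref{alg:refine} takes $O(Ln^2)$ operations besides the $B+1$ calls to \init. Its analysis uses one more condition, which always holds for $K=2$.
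\begin{itemize}
\item[(A3)] $\max_{a\ne b}I_{ab}=O(I)$.
\end{itemize}

\begin{theorem}\label{thm:refine}
Assume (A2) and let \init\ be consistent. Use either the exhaustive calibration or, if (A3) holds, the fast one. For every $\eps\in(0,1)$ there are constants $B,T$ such that Algorithm \ref{alg:refine} satisfies $r(\hat z,z)\le e^{-(1-\eps)I}$ w.h.p. They depend only on $K,\kappa,\eps$ and, for the fast calibration, on the constant in (A3).
\end{theorem}

\section{Initialization methods}\label{sec:init}
We now construct consistent methods \init\ on a set $V$ of nodes.

\subsection{Exhaustive search}
For disjoint $U,U'\subset V$, let $E_l(U,U')$ be the number of observed edges between $U$ and $U'$ in layer $l$. For candidate labels $z'$ and matrices $\Pi'^{(l)}$, put $\mu'_l(U,U')=\sum_{i\in U\cap J_l}\sum_{j\in U'\cap J_l}\pi'^{(l)}_{z'_iz'_j}$. Return the labels of any candidate such that
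\begin{equation}\label{eq:exh}
\sum_l\Big(\sqrt{E_l(U,U')}-\sqrt{\mu'_l(U,U')}\Big)^2\le4(n+L)\quad\text{for all disjoint }U,U'\subset V,
\end{equation}
and arbitrary labels if there is none.

\begin{proposition}\label{prop:exh}
Under (A2) this method is consistent.
\end{proposition}

\subsection{Polynomial-time methods}
Suppose now that $\rho_l=\rho$ for all $l$, and put $N=\rho n$. For disjoint $V_1,V_2,V_3\subset V$, let $A^{(l)}_{uv}$ be the $V_u\times V_v$ block of layer $l$, with missing entries set to zero. Let $H^{(l)}_u$ be the orthogonal projection onto the vectors supported on $V_u\cap J_l$ whose entries sum to zero. We use one of three $V_1\times V_2$ matrices:
\begin{gather*}
M^{\rm lin}=\sum_lH_1^{(l)}A^{(l)}_{12},\qquad
M^{\rm quad}=\sum_lH_1^{(l)}A^{(l)}_{13}A^{(l)}_{32}H_2^{(l)},\\
M^{\rm agg}_{ij}=|\{l:i,j\in J_l,\ \hat z^{(l)}_i=\hat z^{(l)}_j\}|.
\end{gather*}
Here $\hat z^{(l)}$ is the spectral clustering of \citet{lr} applied to layer $l$ on $V\cap J_l$. The second matrix is a centered variant of the sum of squares of \citet{ll}. The third aggregates pairwise estimates from separate layers, as do \citet{cdln}.

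Let $\gamma_2(X)$ be the least value of $\max_i\|u_i\|\max_j\|v_j\|$ over representations $X_{ij}=\langle u_i,v_j\rangle$, and let $\gamma_2^*$ be the dual norm. Both are given by semidefinite programs, and Grothendieck's inequality \citep[see][]{an} gives
\begin{equation}\label{eq:groth}
\cut X\le\gamma_2^*(X)\le2\cut X.
\end{equation}
Algorithm \ref{alg:init} combines the use of this inequality for sparse graphs \citep{gv} with least squares under a $\gamma_2$ constraint \citep{cz}.

\begin{algorithm}[!ht]
\caption{Semidefinite initialization}\label{alg:init}
\textbf{Input:} The data on $V$, $K$, $\kappa$, and a choice of $M$ among the three matrices.
\begin{algorithmic}[1]
\State Remove the layers in which $|V\cap J_l|$ exceeds twice its average over $l$.
\State Split $V$ at random into parts $W_0,\dots,W_3$ whose sizes differ by at most one.
\For{$u=1,2,3$}
\State Let $V_1=W_0\cup W_u$, let $V_2,V_3$ be the other two parts, and compute $M$.
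\State Minimize $\|M-X\|_F^2$ subject to $\gamma_2(X)\le\tau:=8\kappa^2\sqrt K\,\gamma_2^*(M)/(|V_1||V_2|)$, up to an additive error $\tau^2$. Call the result $\hat P$.
\State Cluster the rows of $\hat P$ by a constant-factor approximation to $K$-means \citep{kanungo}.
\EndFor
\State Permute the last two labelings to agree best with the first on $W_0$, and merge them.
\end{algorithmic}
\textbf{Output:} Labels on $V$.
\end{algorithm}

Put $p=\max_lp_l$, $\Delta=\max_{l,a,b,k}|\pi^{(l)}_{ak}-\pi^{(l)}_{bk}|$ and $s=N\Delta^2/p$.

\begin{theorem}\label{thm:init}
Assume (A2) and $\rho_l=\rho$. Algorithm \ref{alg:init} is consistent in each of the following cases, where $c>0$ is any constant.
\begin{enumerate}
\item[(a)] $M=M^{\rm lin}$, $\|L^{-1}\sum_l(\Pi^{(l)}_{a*}-\Pi^{(l)}_{b*})\|\ge c\Delta$ for all $a\ne b$, and $\rho Ls\to\infty$.
\item[(b)] $M=M^{\rm quad}$, $L^{-1}\sum_l\|\Pi^{(l)}_{a*}-\Pi^{(l)}_{b*}\|^2\ge c\Delta^2$ for all $a\ne b$, and $\rho L\min(s,s^2)\to\infty$.
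\item[(c)] $M=M^{\rm agg}$, $Np_l\ge c\log n$ for all $l$, and $(NL)^{-1}\sum_lp_l/\lambda_l^2\to0$.
\end{enumerate}
If (A3) also holds, the rate of Theorem \ref{thm:main}(i) is therefore attained in polynomial time.
\end{theorem}

\begin{remark}
If $p_l\asymp p$ for all $l$, then $I\le C\rho Ls$, so every consistent method needs $\rho Ls\to\infty$. For $\rho=1$, $\Delta\asymp p$ and $np\le1$, the growth condition in (b) is $\sqrt L\,np\to\infty$. Up to logarithms, this is the conjectured computational threshold of \citet{lzz}.
\end{remark}

\section{Future work}
Our results are asymptotic, keep $K$ and the community proportions fixed, and use (A1). The bounds of \citet{btb} do not have these restrictions, and it would be useful to remove them here. We have not determined the exact range in which the optimal rate is attainable in polynomial time. Finally, \eqref{eq:I} suggests an exponent for dependent patterns, such as nodes that stay in a network for an interval of time. Our proofs use independence across layers and do not cover that case.

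\clearpage
\appendix
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Appendices \ref{app:main} to \ref{app:init} prove the results in the order in which they were stated. They rely on four lemmas, collected in Appendix \ref{app:aux}. Appendix \ref{app:compare} compares our rate with the earlier bounds.

We measure the signal of a layer by
\[
s^{(l)}_{ab}=N_l\max_k\Big(\sqrt{\pi^{(l)}_{ak}}-\sqrt{\pi^{(l)}_{bk}}\Big)^2,\qquad s_l=\max_{a,b}s^{(l)}_{ab}\le N_lp_l .
\]
Lemma \ref{lem:h}(a) gives $D^{(l)}_{ab}(t)\asymp t(1-t)s^{(l)}_{ab}$. Hence $\Ch_{ab}(S)\asymp\sum_{l\in S}s^{(l)}_{ab}$, and the maximum defining $\Ch_{ab}(S)$ is attained in $[t_0,1-t_0]$ for a constant $t_0>0$. Taking $t=1/2$ for every pattern gives
\begin{equation}\label{eq:Ilow}
I_{ab}\ge\sum_l\rho_l\big(1-e^{-D^{(l)}_{ab}(1/2)}\big)\ge c\sum_l\rho_l\min(1,s^{(l)}_{ab}).
\end{equation}
We often use that $1+L/n=o(I)$ under (A2).

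\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Part (i) follows from Proposition \ref{prop:exh} and Theorem \ref{thm:refine} with the exhaustive calibration. For the other parts, fix $a,b$ with $I_{ab}=I$ and write $\Ch=\Ch_{ab}$.

\subsection*{Part (ii)}
We prove the statement with $7\eps$ in place of $\eps$, so assume $(1+7\eps)I\le\log n$. For $i\in\calC_a$, let $z^i$ be $z$ with its $i$th label changed to $b$. Put
\[
\ell_i=\log\frac{\prob(\text{data}\mid z^i)}{\prob(\text{data}\mid z)},\qquad
G=\{i\in\calC_a:\ell_i\ge-2\eps I\},\qquad g=ne^{-(1+4\eps)I}.
\]
Note that $g\ge e^{3\eps I}\to\infty$. Steps 1 and 2 show that $|G|\ge g$ w.h.p. Step 3 turns this into a bound on the number of errors.

\textbf{Step 1.} Condition on $z$, with proportions within $n^{-1/3}$ of $\alpha$. Choose $F\subset\calC_a$ of size $m=\lceil n/I\rceil$, and condition also on the patterns of the nodes outside $F$. Let $n_{lk}=|(J_l\cap\calC_k)\setminus F|$, and let $\calB$ be the set of layers with $n_{lk}>(1+\eps)\alpha_kN_l$ for some $k$. By Lemma \ref{lem:mask} we may assume that $\rho(\calB)=O(1+L/n)$ and that all layers in $\calB$ are light. Then $\prob(S\cap\calB=\emptyset)=e^{-o(I)}$.

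Call a pattern $S$ \emph{admissible} if $S\cap\calB=\emptyset$ and $\Ch(S)\le2I$. The sets $S\cap\calB$ and $S\setminus\calB$ are independent, and $\Ch(S\setminus\calB)\le\Ch(S)$. Therefore
\begin{equation}\label{eq:adm}
\E\big[e^{-\Ch(S)}\indic_{\{S\text{ admissible}\}}\big]\ge\prob(S\cap\calB=\emptyset)\,e^{-I}-e^{-2I}=e^{-(1+o(1))I}.
\end{equation}

For $i\in F$, write $\ell_i=\ell_i^{\rm out}+\ell_i^{\rm in}$, according to whether the other node of a pair lies outside or inside $F$. Given an admissible $S_i=S$, we have $\E e^{t\ell_i^{\rm out}}=e^{-\tilde D(t)}$ for $t\in[0,1]$, where
\[
\tilde D(t)=\sum_{l\in S}\sum_kn_{lk}h_t(\pi^{(l)}_{ak},\pi^{(l)}_{bk})\le(1+\eps)\Ch(S)\le\Ch(S)+2\eps I.
\]
Let $t\in(0,1)$ maximize $\tilde D$, and define $d\mathbb Q=e^{t\ell_i^{\rm out}+\tilde D(t)}d\prob$. Under $\mathbb Q$, the variable $\ell_i^{\rm out}$ has mean zero and variance $-\tilde D''(t)$, which is at most $CI$ by Lemma \ref{lem:h}(a). So $\mathbb Q(|\ell_i^{\rm out}|\le\eps I)\ge1/2$ for large $n$, and
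\[
\prob(\ell_i^{\rm out}\ge-\eps I\mid S_i=S)\ge\tfrac12e^{-\eps I-\tilde D(t)}\ge\tfrac12e^{-3\eps I-\Ch(S)}.
\]
The events $\mathcal E_i=\{S_i\text{ admissible},\ \ell_i^{\rm out}\ge-\eps I\}$, $i\in F$, are independent. By \eqref{eq:adm}, their common probability $\theta$ is at least $e^{-(1+3\eps+o(1))I}$. Thus $m\theta\ge4g$ for large $n$, and w.h.p.\ at least $m\theta/2$ of them occur.

\textbf{Step 2.} Given $S_i$ and $\mathcal E_i$, the variable $\ell_i^{\rm in}$ is a sum of independent terms indexed by $l\in S_i$ and $j\in F\setminus\{i\}$. Each term is $w^{(l)}_j$ times a Bernoulli log-likelihood ratio. By Lemma \ref{lem:h}(d), its mean and second moment are $O(s^{(l)}_{ab}/n)$. The mean and variance of $\ell_i^{\rm in}$ are therefore $O(m\,\Ch(S_i)/n)=O(1)$, and $\prob(\ell_i^{\rm in}<-\eps I\mid\mathcal E_i)=o(1)$. By Markov's inequality, w.h.p.\ at most $m\theta/4$ nodes satisfy both $\mathcal E_i$ and $\ell_i^{\rm in}<-\eps I$. Hence $|G|\ge m\theta/4\ge g$ w.h.p.

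\textbf{Step 3.} Remove all conditioning. Fix an estimator $\hat z$, which we may take to be deterministic. Let $d=|\{i:\hat z_i\ne z_i\}|$ and $d_0=ne^{-(1+7\eps)I}\ge1$. Consider a pair $(z,\text{data})$ with $d\le d_0$ and $|G|\ge g$. At least $g-d_0$ nodes $i\in G$ have $\hat z_i=a$, and for each of them
\[
\prob(z,\text{data})\le\kappa e^{2\eps I}\,\prob(z^i,\text{data}).
\]
Sum this inequality over all such pairs and nodes. A given pair $(z',\text{data})$ appears on the right at most $d_0+1$ times: the node $i$ must be one at which $\hat z$ and $z'$ differ, and they differ at no more than $d_0+1$ nodes. Thus
\[
\prob(d\le d_0,\ |G|\ge g)\le\kappa e^{2\eps I}\frac{d_0+1}{g-d_0}=O(e^{-\eps I}).
\]

\textbf{Conclusion.} We have $d>d_0$ w.h.p. Applying this to the $K!$ relabelings of $\hat z$ proves (ii). \qed

\subsection*{Part (iii)}
Let $P_a,P_b$ be the laws of the data and $(z_j)_{j\ne i}$ given $z_i=a$ and $z_i=b$. By Jensen's inequality conditionally on $S_i$,
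\[
\sum\sqrt{P_aP_b}=\E\exp\Big(-\sum_{l\in S_i}\sum_{j\ne i}w_j^{(l)}h_{1/2}(\pi^{(l)}_{az_j},\pi^{(l)}_{bz_j})\Big)\ge\E\,e^{-\sum_{l\in S}D^{(l)}_{ab}(1/2)}\ge e^{-I}.
\]
By Cauchy--Schwarz, any guess of $z_i$ based on these variables errs with probability at least $\kappa^{-1}\sum\min(P_a,P_b)\ge e^{-2I}/(2\kappa)$.

Suppose that $\hat z$ is weakly consistent, and let $\sigma_i$ be the permutation that best aligns it with $z$ outside $i$. W.h.p.\ every $\sigma_i$ equals the permutation defining $r(\hat z,z)$. The guesses $\sigma_i(\hat z_i)$ thus have average error probability $o(1)$, which forces $I\to\infty$. \qed

\section{Proof of Theorem \ref{thm:refine}}\label{app:refine}

We prove the bound with $4\eps$ in place of $\eps$, where $\eps<1/4$. Take $B=\lceil4/\eps\rceil$. Let $T$ be a large constant and put $\eta=1/T$. The constants $c,C$ and those in $O(\eta)$ may depend on $K,\kappa,\eps$ and on the constant in (A3) when it is assumed, but not on $T$.

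Condition on the folds. We may assume that each has $(\alpha_k/B+o(1))n$ nodes of $\calC_k$. For a permutation $\sigma$, consider the ideal run in which the labels of each fold are aligned with $\sigma\circ z$ rather than with the global run of \init. By consistency, the actual run coincides w.h.p.\ with one of these $K!$ runs. It suffices to analyze each of them, and after renaming the communities we may take $\sigma$ to be the identity. The initial labels in a fold then depend only on $z$ and the data inside that fold, and $o_P(n)$ of them are wrong.

Fix a fold $F$. Let $\calF$ be generated by the data induced outside $F$ and any internal randomness of the subroutines. The sets $R_{lk}$ and the matrices $q^{(l)},\hat q^{(l)}$ are $\calF$-measurable. The pattern of a node of $F$ and its edges to $R$ are independent of $\calF$.

\textbf{Step 1: regular layers.} Call $l$ \emph{regular} if, for all folds $F''\ne F$ and all $a,k$,
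\[
\big||F''\cap\tilde\calC_a\cap\calC_k\cap J_l|-\indic_{\{a=k\}}\alpha_kN_l/B\big|\le\eta N_l.
\]
The first part of Lemma \ref{lem:mask} holds for all sets simultaneously, so w.h.p.\ the irregular layers have mass $o(I)$. By its second part, w.h.p.\ every heavy layer is regular, every light layer is clipped, and every clipped layer has $\rho_l\le3/4$.

Consider a regular layer and omit the superscript $l$. We have $m_{lk}=(1-2/B+O(\eta))\alpha_kN_l$. From \eqref{eq:q},
\[
q_{ak}=(1+O(\eta))\pi_{ak},\qquad q_{ak}-q_{bk}=\pi_{ak}-\pi_{bk}+O(\eta)\max_{k'}|\pi_{ak'}-\pi_{bk'}|.
\]
Lemma \ref{lem:h}(b) then gives $h_t(q_{ak},q_{bk})=h_t(\pi_{ak},\pi_{bk})+O(\eta)\,t(1-t)s^{(l)}_{ab}/N_l$. For large $T$ it follows that
\begin{equation}\label{eq:reg}
N_l\max_k(\sqrt{q_{ak}}-\sqrt{q_{bk}})^2\asymp s^{(l)}_{ab},\qquad
\sum_km_{lk}h_t(q_{ak},q_{bk})\ge(1-\eps)D^{(l)}_{ab}(t).
\end{equation}

\textbf{Step 2: calibration.} Put $\err_l=N_l\max_{a,k}\big((\hat q^{(l)}_{ak})^{1/2}-(q^{(l)}_{ak})^{1/2}\big)^2$. We construct an $\calF$-measurable set $\calB$ of layers that contains the irregular ones and w.h.p.\ satisfies
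\begin{equation}\label{eq:good}
\begin{gathered}
\text{all layers in $\calB$ are light},\qquad\rho(\calB)=o(I),\\
\sum_{l\notin\calB}\rho_l\,\err_l\le CI/T,\qquad\err_l\le3\ \text{ for all light }l\notin\calB.
\end{gathered}
\end{equation}
In this step we condition on the patterns and the initial labels outside $F$. The edges between $F'$ and $R$ remain independent, and $\E X^{(l)}_{ik}=m_{lk}q^{(l)}_{z_ik}$ for $i\in F'\cap J_l$.

\emph{Exhaustive calibration.} By Lemma \ref{lem:sqrt} and a union bound over $U$, w.h.p.\ the set $F'\cap\tilde\calC_a\cap\calC_a$ and the numbers $q^{(l)}_{ak}$ solve \eqref{eq:calib} for each $a$. Let $(G,\hat q)$ be the solution chosen, and put $U_a=G\cap\calC_a$. Both solutions satisfy \eqref{eq:calib} at $U_a$, so the triangle inequality gives, for all $k$,
\[
\sum_l|U_a\cap J_l|\,m_{lk}\Big(\sqrt{\hat q^{(l)}_{ak}}-\sqrt{q^{(l)}_{ak}}\Big)^2\le16(n+L).
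\]
Put in $\calB$ the irregular layers and those with $|U_a\cap J_l|<\alpha_aN_l/(2B)$ for some $a$. Since $|U_a|\ge(0.9-o(1))\alpha_an/B$, Lemma \ref{lem:mask} shows that they have mass $o(I)$. None is heavy, because in a heavy layer
\[
|U_a\cap J_l|\ge\alpha_aN_l/B-\eta N_l-(0.1+o(1))\alpha_an/B\ge\alpha_aN_l/(2B).
\]
The remaining layers satisfy $\sum\rho_l\,\err_l\le C(1+L/n)=o(I)$. Adding to $\calB$ the light ones with $\err_l>3$ gives \eqref{eq:good}.

\emph{Fast calibration.} Let $l$ be regular and put $\zeta_l=N_l\max_{a,k}(\sqrt{\bar q_{ak}}-\sqrt{\E\bar q_{ak}})^2$. Each $\bar q_{ak}$ is an average of order $N_l^2$ independent Bernoulli variables. By Lemma \ref{lem:sqrt},
\[
\E\zeta_l\le C/N_l,\qquad\prob(\zeta_l>1)\le Ce^{-cN_l}.
\]
Also, $\E\bar q_{ak}$ is a convex combination of $q_{1k},\dots,q_{Kk}$ with weight $1-O(\eta)$ on $q_{ak}$. By \eqref{eq:reg},
\begin{equation}\label{eq:mean}
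N_l\max_{a,k}(\sqrt{\bar q_{ak}}-\sqrt{q_{ak}})^2\le C\eta^2s_l+2\zeta_l.
\end{equation}
If $\zeta_l\le1$, then \eqref{eq:reg} and \eqref{eq:mean} give $\hat s_l\le C(s_l+1)$ and $s_l\le C(\hat s_l+1)$. In that case the mean is used only if $s_l\le CT$, and the median only if $s_l\ge c_1T$, for a constant $c_1>0$.

Suppose that $s_l\ge c_1T$. For $z_i=a$, the count $X^{(l)}_{ik}$ has variance $v\asymp N_lp_l\ge c_1T$. By the Berry--Esseen theorem, its standardized distribution function is within $CT^{-1/2}$ of the normal one. So there is a constant $C_1$ such that, for large $T$, each of the two events
\[
\pm(X^{(l)}_{ik}-m_{lk}q_{ak})>C_1\sqrt{v/T}
\]
has probability at most $1/2-2T^{-1/2}$. The fraction of $F'\cap J_l\cap\tilde\calC_a$ outside $\calC_a$ is $O(\eta)\le T^{-1/2}$. By Hoeffding's inequality, except with probability $Ce^{-cN_l/T}$, each event holds for fewer than half of the nodes of this set, for all $a,k$. Then
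\begin{equation}\label{eq:median}
N_l(\sqrt{\check q_{ak}}-\sqrt{q_{ak}})^2\le\frac{C_1^2N_lv}{Tm_{lk}^2q_{ak}}\le\frac CT\qquad\text{for all }a,k.
\end{equation}

Let $\calB$ consist of the irregular layers, the regular ones with $\zeta_l>1$, and the regular ones with $s_l\ge c_1T$ for which \eqref{eq:median} fails. A regular layer is in $\calB$ with probability at most $Ce^{-cN_l/T}$. Since $\log L=o(n)$, w.h.p.\ no heavy layer is in $\calB$. The regular layers in $\calB$ have expected mass at most $CTL/n=o(I)$. For $l\notin\calB$, \eqref{eq:mean} and \eqref{eq:median} give
\[
\err_l\le C\min(1,s_l)/T+2\zeta_l\le3.
\]
Now $\sum_l\rho_l\min(1,s_l)\le CI$ by \eqref{eq:Ilow} and (A3). The sum of $\rho_l\zeta_l$ over the regular layers has mean at most $CL/n=o(I)$. Markov's inequality gives \eqref{eq:good}.

\textbf{Step 3: one layer.} From now on, condition on $\calF$ and assume the conclusions of Steps 1 and 2, which are $\calF$-measurable. Fix $i\in F\cap\calC_a$ and $b\ne a$. Write $Y_l=Y^{(l)}_{i,ab}$, defined for every $l$ from the edges before deletion. The $Y_l$ are then independent of each other and of $S_i$. We claim that for $l\notin\calB$ and $t\in[t_0,1-t_0]$,
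\begin{equation}\label{eq:layer}
\log\E e^{-tY_l}\le-(1-2\eps)D^{(l)}_{ab}(t)+C\,\err_l,\qquad
\prob(Y_l>T)\le C\big(\min(1,s^{(l)}_{ab})+\err_l\big).
\end{equation}
The entries of $q^{(l)}$ lie in $[p_l/\kappa,p_l]$. So if $\hat q^{(l)}$ violates (A1) with $2\kappa$, then $\err_l\ge cN_lp_l\ge cs_l$. In that case $Y_l=0$ and \eqref{eq:layer} holds.

Otherwise, apply Lemma \ref{lem:h}(d) with $(u,v)=(\hat q_{ak},\hat q_{bk})$. The expectations in that lemma are affine in the edge probability $x$, and the probabilities of the edges from $i$ to $R_{lk}$ average to $q_{ak}$. By concavity of the logarithm we may take $x=q_{ak}$ for all these edges. Together with Lemma \ref{lem:h}(c) and \eqref{eq:reg}, this yields
\begin{gather*}
\log\E e^{-tY_l}\le-(1-\eps)D^{(l)}_{ab}(t)+C\sqrt{s^{(l)}_{ab}\,\err_l}+C\,\err_l,\\
|\E Y_l|+\operatorname{Var}Y_l\le C(s^{(l)}_{ab}+\err_l).
\end{gather*}
The first claim follows because $D^{(l)}_{ab}(t)\ge cs^{(l)}_{ab}$ on $[t_0,1-t_0]$. The second is trivial if $s^{(l)}_{ab}+\err_l>1$, and otherwise follows from $\prob(Y_l>T)\le\E Y_l^2$.

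\textbf{Step 4: summing over patterns.} Let $\mathcal E$ be the event $\sum_{l\in S_i}\bar Y_l\le0$. Partition $S_i$ into $W=S_i\cap\calB$, the set $U$ of clipped layers in $S_i\setminus\calB$ with $Y_l>T$, and the remainder $S'$. We have $\bar Y_l\ge-T$ on $W$, $\bar Y_l=T$ on $U$, and $\bar Y_l\ge Y_l$ on $S'$. Thus $\mathcal E$ implies
\[
\sum_{l\in S'}Y_l\le T|W|-T|U|.
\]
For fixed $(S',U,W)$, apply the exponential Markov inequality with a $t\in[t_0,1-t_0]$ that attains $\Ch_{ab}(S')$. Put $\nu_l=e^{-t_0T}\prob(Y_l>T)$ for clipped $l\notin\calB$, and $\nu_l=0$ for all other $l$. By \eqref{eq:layer}, the probability that $\mathcal E$ occurs with this partition is at most
\[
\prob(S=S'\cup U\cup W)\;e^{T|W|}\prod_{l\in U}\nu_l\;\exp\Big(-(1-2\eps)\Ch_{ab}(S')+C\sum_{l\in S'}\err_l\Big).
\]
All layers in $U\cup W$ have $\rho_l\le3/4$, so
\[
\prob(S=S'\cup U\cup W)\le\prob(S=S')\prod_{l\in U\cup W}4\rho_l.
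\]
Summing over $U$ and $W$, and then over $S'$, gives
\[
\prob(\mathcal E)\le\exp\Big(4e^T\rho(\calB)+4\sum_l\rho_l\nu_l\Big)\;\E\exp\Big(-(1-2\eps)\Ch_{ab}(S)+C\sum_{l\in S\setminus\calB}\err_l\Big).
\]
By H\"older's inequality, the expectation is at most
\[
e^{-(1-2\eps)I_{ab}}\prod_{l\notin\calB}\big(1-\rho_l+\rho_le^{C\err_l/(2\eps)}\big)^{2\eps}
\le\exp\Big(-(1-2\eps)I_{ab}+C\sum_{l\notin\calB}\rho_l\,\err_l\Big).
\]
Here we used $\err_l\le3$ for light layers and $\err_l\le4\rho_l\,\err_l$ for heavy ones. By \eqref{eq:layer}, \eqref{eq:Ilow} and \eqref{eq:good}, we also have $\sum_l\rho_l\nu_l\le Ce^{-t_0T}I_{ab}$. Altogether,
\[
\prob(\mathcal E)\le\exp\Big(-\big(1-2\eps-C/T-Ce^{-t_0T}-o(1)\big)I_{ab}\Big)\le e^{-(1-3\eps)I}
\]
if $T$, and then $n$, is large enough.

\textbf{Conclusion.} Node $i$ is correctly labelled unless $\mathcal E$ occurs for some $b$. On an event of $\calF$ of probability $1-o(1)$, the conditional expected number of errors in $F$ is therefore at most $K|F|e^{-(1-3\eps)I}$. By Markov's inequality there are at most $|F|e^{-(1-4\eps)I}$ errors in $F$ w.h.p. A union bound over the $B$ folds ends the proof. \qed

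\section{Proof of Proposition \ref{prop:exh}}\label{app:exh}

Condition on the patterns, and let $\mu_l(U,U')$ be the mean of $E_l(U,U')$. By Lemma \ref{lem:sqrt} and a union bound over at most $3^n$ pairs, the true parameters satisfy \eqref{eq:exh} w.h.p. Every solution then obeys
\begin{equation}\label{eq:two}
\sum_l\Big(\sqrt{\mu_l(U,U')}-\sqrt{\mu'_l(U,U')}\Big)^2\le16(n+L)\quad\text{for all disjoint }U,U'\subset V.
\end{equation}
Fix a small $\eta>0$. Constants in this proof may depend on $\eta$. Call a cell $\{i\in V:z_i=a,\ z'_i=a'\}$ \emph{large} if it has at least $2\lceil\eta n\rceil$ nodes. Every community has a large cell. If no class of $z'$ contains two large cells, then the large cells match communities and classes bijectively, and at most $2K^2\lceil\eta n\rceil$ nodes are misclustered. Since $\eta$ is arbitrary, it suffices to show that w.h.p.\ no class contains two.

Suppose that one class contains large cells from communities $a\ne b$. Choose subsets $U,U'$ of these two cells, each of size $\lceil\eta n\rceil$. For each $k$, choose a set $U_k$ of the same size inside a large cell of $\calC_k$, disjoint from $U\cup U'$. Let $\calB$ be the set of layers in which one of these $K+2$ sets has fewer than $\eta N_l/2$ observed nodes.

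By Lemma \ref{lem:mask}, w.h.p.\ $\rho(\calB)\le C(1+L/n)$ for every choice of the sets. By the same lemma, w.h.p.\ each layer with $\rho_l>1-\eta/4$ misses fewer than $\eta n/2$ nodes, and so is not in $\calB$. Hence
\[
\prod_{l\in\calB}(1-\rho_l)\ge e^{-4\rho(\calB)/\eta}\ge e^{-C(1+L/n)}.
\]
In each layer the candidate assigns the same edge probability to $U\times U_k$ and to $U'\times U_k$. Applying \eqref{eq:two} to both pairs gives
\[
\sum_{l\notin\calB}(\eta N_l/2)^2\Big(\sqrt{\pi^{(l)}_{ak}}-\sqrt{\pi^{(l)}_{bk}}\Big)^2\le64(n+L).
\]
Summing over $k$, we get $\sum_{l\notin\calB}\rho_ls^{(l)}_{ab}\le C(1+L/n)$. Now restrict the expectation in \eqref{eq:I} to patterns that avoid $\calB$, and use Jensen's inequality:
\[
e^{-I}\ge e^{-I_{ab}}\ge\prod_{l\in\calB}(1-\rho_l)\,\exp\Big(-C\sum_{l\notin\calB}\rho_ls^{(l)}_{ab}\Big)\ge e^{-C(1+L/n)}.
\]
This contradicts (A2) for large $n$. \qed

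\section{Proof of Theorem \ref{thm:init}}\label{app:init}

Condition on the split of $V$. We may assume that the community proportions in each part tend to $\alpha$. It suffices to prove weak consistency on each $V_1$, since the alignment on $W_0$ is then correct w.h.p.

\textbf{Step 1: reduction.} Suppose that $P_{ij}=Q_{z_iz_j}$ for $(i,j)\in V_1\times V_2$, where for some $\theta>0$
\begin{equation}\label{eq:target}
\max_{a,b}|Q_{ab}|\le C\theta,\qquad\min_{a\ne b}\|Q_{a*}-Q_{b*}\|\ge c\theta,\qquad\cut{M-P}=o_P(n^2\theta).
\end{equation}
Then $\cut P\asymp n^2\theta$, and
\[
\gamma_2(P)\le\sqrt K\max_{a,b}|Q_{ab}|\le4\kappa^2\sqrt K\,\cut P/(|V_1||V_2|).
\]
By \eqref{eq:groth}, $\gamma_2(P)\le\tau\le C\theta$ w.h.p. The near-optimality of $\hat P$ and \eqref{eq:groth} give
\[
\|\hat P-P\|_F^2\le2\langle M-P,\hat P-P\rangle+\tau^2\le8\tau\cut{M-P}+\tau^2=o_P(n^2\theta^2).
\]
The matrix $\bar P$ of fitted $K$-means centers satisfies $\|\bar P-P\|_F\le C\|\hat P-P\|_F$. Distinct rows of $P$ are at distance at least $c\theta\sqrt n$, so all but $o_P(n)$ rows of $\bar P$ are within a third of this distance of the corresponding row of $P$. Such rows occur in every community and differ between communities. As $\bar P$ has at most $K$ distinct rows, their nodes are correctly clustered. It remains to verify \eqref{eq:target}.

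\textbf{Step 2: the patterns.} Since $e^{-I}\ge(1-\rho)^L$, we have $(1-\rho)/(\rho L)\le1/I$. In particular $(1-\rho)/N\le L/(nI)\to0$, so $N\to\infty$. By Chebyshev's inequality, $o_P(L)$ layers are removed, and w.h.p.\ all others have $|V\cap J_l|\le3N$. Put
\[
\Xi=\max_{x\in[-1,1]^n}\sum_l\Big|\sum_ix_i(w_i^{(l)}-\rho)\Big|.
\]
Lemma \ref{lem:max}, applied with $2^{n+L}$ choices of signs, gives
\[
\E\,\Xi\le C\sqrt{(n+L)nL\rho(1-\rho)}\le CLN\sqrt{(1+L/n)/I}=o(LN).
\]
In each case below, one layer contributes $O(\theta/L)$ to the entries of $Q$. The removed layers therefore change $P$ by $o_P(n^2\theta)$ in the norm $\cut{\cdot}$.

\textbf{Step 3: case (c).} Take $\theta=\rho^2L$ and $Q_{ab}=\theta\indic_{\{a=b\}}$. We use Theorem 3.1 of \citet{lr} in the following form. Consider a block model on $m$ nodes whose matrix of edge probabilities has rank $K$, smallest nonzero singular value $\gamma$, and entries at most $\bar p$, where $\bar p\ge\log m/m$. Then spectral clustering with approximate $K$-means has misclustering rate at most $CKm\bar p/\gamma^2$, with probability at least $1-1/m$.

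With probability $1-o(1)$, uniformly in $l$, the set $V\cap J_l$ has order $N$ nodes in each community. Then $\gamma\ge cN\lambda_l$, and we may take $\bar p\le Cp_l$. The misclustering rate $r_l$ of $\hat z^{(l)}$ thus satisfies $\E r_l\le Cp_l/(N\lambda_l^2)+o(1)$, and $\sum_lr_l=o_P(L)$. Replacing each $\hat z^{(l)}$ by $z$ changes $M$ by at most $CN^2\sum_lr_l$ in the norm $\cut{\cdot}$. After this replacement,
\[
x^TMy=\sum_l\sum_k\Big(\sum_{i\in V_1\cap\calC_k}x_iw^{(l)}_i\Big)\Big(\sum_{j\in V_2\cap\calC_k}y_jw^{(l)}_j\Big).
\]
Replacing each $w$ by $\rho$ changes this by at most $CN\Xi$. Both errors are $o_P(LN^2)$, and $LN^2=n^2\theta$.

\textbf{Step 4: conditional means in cases (a) and (b).} Let $\Gamma^{(l)}_{ak}=\pi^{(l)}_{ak}-\sum_b\alpha_b\pi^{(l)}_{bk}$, so that $|\Gamma^{(l)}_{ak}|\le\Delta$. Take
\begin{align*}
\text{(a)}\quad&Q=\rho^2\sum_l\Gamma^{(l)},&\theta&=\rho^2L\Delta;\\
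\text{(b)}\quad&Q_{ab}=\rho^3\sum_{l,k}|V_3\cap\calC_k|\,\Gamma^{(l)}_{ak}\Gamma^{(l)}_{bk},&\theta&=\rho^2NL\Delta^2.
\end{align*}
The first two conditions of \eqref{eq:target} follow from the hypotheses. In case (b) we use
\[
Q_{aa}-2Q_{ab}+Q_{bb}=\rho^3\sum_{l,k}|V_3\cap\calC_k|(\pi^{(l)}_{ak}-\pi^{(l)}_{bk})^2\ge c\theta.
\]

Condition on the patterns. For a sign vector $x$ on $V_1$ and $j\in J_l\cap(V_2\cup V_3)$, write
\[
\sum_{i\in V_1\cap J_l}(H_1^{(l)}x)_iA^{(l)}_{ij}=g_l(x)_{z_j}+\xi_{lj}(x),
\]
where $\xi_{lj}(x)$ is centered and $g_l(x)_k=\sum_i(H_1^{(l)}x)_i\Gamma^{(l)}_{z_ik}$. Here we used that $H_1^{(l)}x$ sums to zero. Its entries are bounded by $2$, so $|g_l(x)_k|\le CN\Delta$. Define $g'_l(y)$ and $\xi'_{lj}(y)$ in the same way from $V_2$, for $j\in V_3\cap J_l$.

Put $g^0_l(x)_k=\rho\sum_{i\in V_1}x_i\Gamma^{(l)}_{z_ik}$. Then
\[
|g_l(x)_k-g^0_l(x)_k|\le\Big|\sum_{i\in V_1}x_i(w^{(l)}_i-\rho)\Gamma^{(l)}_{z_ik}\Big|+\Big|\sum_{i\in V_1}w^{(l)}_i\Gamma^{(l)}_{z_ik}\Big|.
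\]
Split both sums by community and use $\sum_a\alpha_a\Gamma^{(l)}_{ak}=0$. Uniformly in $x$, this gives
\[
\sum_l|g_l(x)_k-g^0_l(x)_k|\le2K\Delta\Xi+o(LN\Delta)=o_P(LN\Delta).
\]
The same holds for $g'_l$. In cases (a) and (b), the conditional mean of $x^TMy$ is respectively
\[
\sum_{l,k}g_l(x)_k\sum_{j\in V_2\cap\calC_k}y_jw_j^{(l)}\qquad\text{and}\qquad
\sum_{l,k}|V_3\cap\calC_k\cap J_l|\,g_l(x)_k\,g'_l(y)_k .
\]
Replace $g_l$ and $g'_l$ by their approximations, and each remaining $w$ by $\rho$, one factor at a time. We find that both means equal $x^TPy+o_P(n^2\theta)$, uniformly in $x,y$.

\textbf{Step 5: fluctuations in cases (a) and (b).} In case (a), the centered part of $x^TMy$ is a linear form in at most $CLN^2$ independent centered edge variables, with coefficients bounded by $2$. By Lemma \ref{lem:max}, its expected maximum over sign vectors is at most
\[
C\sqrt{nLN^2p}=Cn^2\theta/\sqrt{\rho Ls}=o(n^2\theta).
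\]

In case (b), the centered part is
\[
\sum_l\sum_{j\in V_3\cap J_l}\big[\xi_{lj}(x)\,g'_l(y)_{z_j}+g_l(x)_{z_j}\,\xi'_{lj}(y)+\xi_{lj}(x)\,\xi'_{lj}(y)\big].
\]
The first two terms are linear forms with coefficients $O(N\Delta)$. As in case (a), their expected maximum is at most $Cn^2\theta/\sqrt{\rho Ls}$.

The last term is a sum of at most $3LN$ independent centered processes. Put $d=Np$, and let $\delta,\delta'$ be the numbers of observed neighbors of $j$ in $V_1,V_2$ in layer $l$. They are independent, with means at most $3d$. For all $x,y$ we have $|\xi_{lj}(x)|\le2(\delta+3d)$ and $|\xi'_{lj}(y)|\le2(\delta'+3d)$. Symmetrize, and split each summand according to the event $\mathcal T=\{\max(\delta,\delta')\le9d\}$.

On $\mathcal T$ we have $|\xi_{lj}(x)|\le24d$, and Bernstein's inequality gives $\prob(|\xi_{lj}(x)|\ge u)\le2e^{-cu^2/d}$ for $u\le24d$. So $\xi_{lj}(x)\indic_{\mathcal T}$ has sub-Gaussian norm $O(\sqrt d)$, as does $\xi'_{lj}(y)\indic_{\mathcal T}$. Their product has sub-exponential norm $O(d)$. For the complement of $\mathcal T$,
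\[
\E\big[(\delta+3d)^2(\delta'+3d)^2\indic_{\mathcal T^c}\big]\le Cd^2.
\]
Indeed, for $d\le1$ each squared factor has mean $O(d)$. For $d>1$ the left side is at most $Cd^4e^{-cd}$, by Cauchy--Schwarz and Lemma \ref{lem:sqrt}. The two bounds of Lemma \ref{lem:max} now show that the expected maximum of the last term is at most
\[
Cd\big(\sqrt{nLN}+n\big)=Cn^2\theta\Big(\frac1{s\sqrt{\rho L}}+\frac1{\rho Ls}\Big)=o(n^2\theta),
\]
where we used $n^2\theta=LNds$. This proves \eqref{eq:target}. The last sentence of the theorem follows from Theorem \ref{thm:refine} with the fast calibration. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}\label{lem:h}
Let $\mathcal D$ be the set of $(x,y)\in(0,1-1/(2\kappa)]^2$ with $1/(2\kappa)\le x/y\le2\kappa$. The following hold for $t\in[0,1]$ and $(u,v)\in\mathcal D$, with constants depending only on $\kappa$. In (a)--(c), assume also $(x,y)\in\mathcal D$.
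\begin{enumerate}
\item[(a)] $-\partial_t^2h_t(x,y)\asymp(\sqrt x-\sqrt y)^2$ and $h_t(x,y)\asymp t(1-t)(\sqrt x-\sqrt y)^2$.
\item[(b)] $h_t(x,y)=(x-y)^2\psi_t(x,y)$, where $\psi_t(x,y)\asymp t(1-t)/x$. If $u/x$ and $v/y$ are $1+O(\eta)$ with $\eta$ small, then $\psi_t(u,v)=(1+O(\eta))\psi_t(x,y)$.
\item[(c)] If $\delta=|\sqrt x-\sqrt u|+|\sqrt y-\sqrt v|$, then $|h_t(x,y)-h_t(u,v)|\le C\delta(|\sqrt x-\sqrt y|+\delta)$.
\item[(d)] Let $\xi$ be Bernoulli with any mean $x\in[0,1]$, and let $\ell=\xi\log\frac uv+(1-\xi)\log\frac{1-u}{1-v}$. Put $\gamma=|\sqrt u-\sqrt v|$ and $\delta=|\sqrt x-\sqrt u|$. Then
\[
\log\E e^{-t\ell}\le-h_t(u,v)+C\delta(\gamma+\delta),\qquad|\E\ell|+\E\ell^2\le C(\gamma^2+\delta^2).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\logit x=\log(x/(1-x))$, and define $x_t$ by $\logit x_t=(1-t)\logit x+t\logit y$. Differentiation gives
\[
-\partial_t^2h_t(x,y)=x_t(1-x_t)(\logit x-\logit y)^2=(x-y)^2x_t(1-x_t)g^2,
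\]
where $g$ is the average of $1/(w(1-w))$ over $w$ between $x$ and $y$. The factor $x_t(1-x_t)g^2$ is of order $1/x$, and changes by a factor $1+O(\eta)$ when $x$ and $y$ do. Since $h_0=h_1=0$,
\[
h_t=\int_0^1(\min(t,t')-tt')\,(-\partial^2_{t'}h_{t'})\,dt'.
\]
The kernel is nonnegative with integral $t(1-t)/2$. This proves (a) and (b).

Next, $\partial_xh_t=-(1-t)e^{h_t}\big[(y/x)^t-((1-y)/(1-x))^t\big]=O(|x-y|/x)$. The derivative with respect to $\sqrt x$ is thus $O(|\sqrt x-\sqrt y|)$, and likewise for $\sqrt y$. The set $\mathcal D$ is convex in these coordinates, and integrating along a segment gives (c).

For (d), both $\E e^{-t\ell}$ and $\E\ell$ are affine in $x$, with slope $O(|u-v|/u)$. At $x=u$ the first equals $e^{-h_t(u,v)}\ge c$. The second is then a Kullback--Leibler divergence, which is at most $(u-v)^2/(v(1-v))\le C\gamma^2$. Moreover,
\[
|x-u|\,|u-v|/u\le\delta(2\sqrt u+\delta)\,|u-v|/u\le C\delta(\gamma+\delta).
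\]
This gives the bounds on $\log\E e^{-t\ell}$ and $|\E\ell|$. Finally, $\E\ell^2\le Cx(u-v)^2/u^2+C(u-v)^2$ and $x\le2u+2\delta^2$.
\end{proof}

The next lemma is a form of the square-root inequality of \citet{okamoto}.

\begin{lemma}\label{lem:sqrt}
If $X$ is a sum of independent Bernoulli variables and $Z=(\sqrt X-\sqrt{\E X})^2$, then $\prob(Z\ge u)\le2e^{-u}$ and $\E Z\le2$. If $Z_1,\dots,Z_L$ are independent variables of this form, then $\prob(\sum_lZ_l>4(n+L))\le e^{-2n}$.
\end{lemma}
\begin{proof}
We may assume $\mu=\E X>0$. The Chernoff bound for either tail at $x$ has exponent $x\log(x/\mu)-x+\mu$. This is at least $(\sqrt x-\sqrt\mu)^2$, because $\log(x/\mu)\ge2(1-\sqrt{\mu/x})$. Integrating the tail gives $\E Z\le2$ and $\E e^{Z/2}\le3$. The last probability is therefore at most $3^Le^{-2(n+L)}\le e^{-2n}$.
\end{proof}

\begin{lemma}\label{lem:mask}
W.h.p., simultaneously for all $U\subset[n]$ and $\eta\in(0,1)$, the layers with $\big||U\cap J_l|-\rho_l|U|\big|>\eta N_l$ have mass at most $36\eta^{-2}(1+L/n)$. If $\log L=o(n)$, then $\max_l\big||U\cap J_l|-\rho_l|U|\big|=o_P(n)$ for every deterministic $U$.
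\end{lemma}
\begin{proof}
By Lemma \ref{lem:sqrt} and a union bound, w.h.p.\ $\sum_l(\sqrt{|U\cap J_l|}-\sqrt{\rho_l|U|})^2\le4(n+L)$ for all $U$. Since $\rho_l|U|\le N_l$, each layer in question contributes at least $\eta^2N_l/9$ to this sum. The second statement follows from Hoeffding's inequality and a union bound over $l$.
\end{proof}

\begin{lemma}\label{lem:max}
Let $(f_j(x))_{x\in\mathcal X}$, $j\le m$, be independent processes, where $|\mathcal X|\le e^u$ and $u\ge1$. Let $\varepsilon_j$ be independent uniform signs, and put $\mathcal R=\E\max_x|\sum_j\varepsilon_jf_j(x)|$. If the processes are centered, then $\E\max_x|\sum_jf_j(x)|\le2\mathcal R$. Whether or not they are centered,
\[
\mathcal R\le C\Big(u\sum_j\E\max_xf_j(x)^2\Big)^{1/2},
\]
and $\mathcal R\le Cb(\sqrt{um}+u)$ if every $f_j(x)$ has sub-exponential norm at most $b$.
\end{lemma}
\begin{proof}
The first statement is the symmetrization inequality. For the second, condition on the processes, apply Hoeffding's inequality and a union bound, and then use Jensen's inequality. The third follows from Bernstein's inequality for sub-exponential variables and a union bound. These inequalities are in \citet[Chapters 2 and 6]{hdp}.
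\end{proof}

\section{Comparison with earlier misclustering bounds}\label{app:compare}
We work in the setting of Section \ref{sec:setup}, with $\rho_l=\rho$ and $L=O(n)$.
\begin{itemize}
\item \textbf{Final aggregation.} Suppose that $\rho np_l\ge c\log n$ for all $l$, as required by Theorem 1 of \citet{btb}, and that their bound \eqref{eq:old} tends to zero. Since $\|\Pi^{(l)}_{a*}-\Pi^{(l)}_{b*}\|\ge\lambda_l$, we have $s^{(l)}_{ab}\ge cN\lambda_l^2/p_l$. By \eqref{eq:Ilow} and $e^{-x}\le1/x$,
\[
I\ge\rho\sum_l\Big(1-\frac{Cp_l}{N\lambda_l^2}\Big)=(1-o(1))\rho L.
\]
So (A2) holds and Theorem \ref{thm:init}(c) applies. The proof of Theorem \ref{thm:refine} uses (A3) only through the inequality $\sum_l\rho_l\min(1,s_l)\le CI$, which also holds here. We therefore obtain the optimal exponent in polynomial time. In particular, for every fixed $\eps>0$ we achieve
\[
r(\hat z,z)\le e^{-(1-\eps)\rho L}\quad\text{w.h.p.}
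\]
The second term of \eqref{eq:old} has disappeared, and recovery is exact as soon as $\liminf\rho L/\log n>1$.

\item \textbf{Sum of adjacency matrices.} Suppose that $\rho\le1/2$, that $p_l\asymp p$, and that the smallest singular value of $L^{-1}\sum_l\Pi^{(l)}$ is of order $p$, its largest possible order. The bound in Theorem 2 of \citet{btb} is then at least of order
\[
\frac1{\rho^4L}\Big(\frac1{np}+\log n\Big).
\]
Here $\Delta\asymp p$, and for each pair $a\ne b$ a constant fraction of the layers have $s^{(l)}_{ab}\asymp\rho np$. Combining \eqref{eq:Ilow} with $I_{ab}\le\min(-L\log(1-\rho),\E\,\Ch_{ab}(S))$ gives $I_{ab}\asymp\rho L\min(1,\rho np)$, so (A3) holds. Whenever this quantity diverges, Theorem \ref{thm:init}(a) gives in polynomial time, w.h.p.,
\[
r(\hat z,z)\le e^{-(1-\eps)I}\le\exp\big(-c\min(\rho L,\ \rho^2Lnp)\big).
\]
When it does not diverge, Theorem \ref{thm:main}(iii) rules out weak consistency.
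\end{itemize}

\end{document}
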